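# Minimax rates for an unknown mixing ratio and limits of local estimation in a mixture density model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the mixture density $g=\theta h+(1-\theta)f$ on $[0,1]^d$, where $h$ is known, smooth and positive, and the ratio $\theta$ is unknown and bounded away from one. The unknown density $f$ is bounded, belongs to a sufficiently large ball of $B^s_{r,q}$, and vanishes on an unknown set of measure at least a fixed $\delta\in(0,1)$. We prove that the minimax rate for $\theta$ is
$$(n\ln^3n)^{-\frac{s}{2s+d}}\,\min\{r,\ln n\}^{-\frac{2d}{2s+d}},$$
with constants independent of $r,q\in[1,\infty]$. If $f$ also satisfies a local Hölder condition of order $\beta$ on a cube of volume less than $1-\delta$, the pointwise rate established for a known ratio remains attainable if and only if $\beta\le s$. For $\beta>s$, the exact pointwise rate is the one displayed above.

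**Keywords:** mixture model; mixing ratio; minimax lower bound; Besov space; local Hölder condition

**Mathematics Subject Classification:** 42C40, 62G07, 62G20

## 1. Introduction

Recovering one component of a mixture from a random sample is a basic task in contamination problems and in multiple testing. Suppose that $X_1,\ldots,X_n$ are independent and have the density
$$g(x)=\theta h(x)+(1-\theta)f(x),\qquad x\in\mathbb I:=[0,1]^d. \tag{1.1}$$
Throughout, $h$ is a known density that is positive and infinitely differentiable on the closed cube $\mathbb I$. The choice $d=1$, $h\equiv1$ gives the two-class mixture model, in which $\theta$ is the proportion of true null hypotheses [5, 14].

For a known $\theta$, wavelet estimators of $f$ were analyzed by Kou and Chen [9] and by Kou and Liang [10]. In 2026, Cao [1] treated Besov balls with a data-driven estimator. He also obtained the pointwise rate $(\ln n/n)^{\beta/(2\beta+d)}$ under a Hölder condition of order $\beta$ imposed only near the point of interest, and he left the case of an unknown $\theta$ for future work. An unknown ratio has to be learned from the set where $f$ vanishes, which may be far from that point. It is therefore natural to ask how much of the local result survives.

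Earlier results on $\theta$ often prescribe the shape of the zero set. Celisse and Robin [3] assumed that $f$ vanishes on an interval. Under this assumption and a monotonicity condition, Nguyen and Matias [13] proved $\sqrt n$-consistency. Chagny et al. [4] considered $s$-Hölder densities vanishing on $[1-\delta,1]$ and bounded the error of their estimator of $\theta$ by $(\ln n/n)^{s/(2s+1)}$.

The closest work to ours is that of Carpentier et al. [2]. They showed that the smallest of $N$ Gaussian means, when shared by a fixed proportion of the coordinates, has minimax rate $(\ln N)^{-3/2}$. We borrow their composition of a Chebyshev polynomial with an exponential, and their inversion of tests. Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny [12], whose bounds for the $L^1$ norm on Hölder balls differ by a logarithmic factor. Han, Jiao and Mukherjee [6] obtained sharp rates for that functional on Besov balls, using priors with an additional moment bound. Our use of Poisson sampling with approximately normalized priors follows Wu and Yang [16].

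In this paper, the zero set is only required to have measure at least $\delta$. We prove that, on sufficiently large balls of bounded densities in $B^s_{r,q}$, the minimax rate for $\theta$ is
$$\rho_n:=(n\ln^3n)^{-\frac{s}{2s+d}}\,(r\wedge\ln n)^{-\frac{2d}{2s+d}}, \tag{1.2}$$
uniformly in $r,q\in[1,\infty]$. In particular,
$$\rho_n\sim(n\ln^3n)^{-\frac{s}{2s+d}}\quad\text{for fixed }r<\infty,\qquad \rho_n=\frac1{\ln^2n}\Big(\frac{\ln n}{n}\Big)^{\frac{s}{2s+d}}\quad\text{for }r=\infty .$$
To our knowledge, matching bounds were not previously available for any $r$. The dependence on $r$ has no counterpart in the sequence model of [2]. We obtain it from a Taylor expansion truncated at a different degree on each resolution level, and from an explicit pair of priors. We then show that $\rho_n$ is the exact barrier for extending the local result of [1].

Section 2 defines the parameter classes and the estimator. Section 3 proves a deterministic truncation inequality, and Section 4 contains two propositions. The minimax theorems are proved in Section 5, and Section 6 concludes.

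## 2. Function spaces and estimator

Fix $s>0$, $p\in[1,\infty)$, $\delta,\bar\theta\in(0,1)$, $M>0$ and an integer $\nu>s$. We write $a\lesssim b$ when $a\le Cb$, and $a\sim b$ when $a\lesssim b\lesssim a$. From now on, constants and the meaning of "large $n$" may depend on the fixed quantities, on $d$, on $h$ and on the wavelet basis. They never depend on $r$, $q$ or the unknown pair $(\theta,f)$. Lebesgue measure is denoted by $|\cdot|$.

### 2.1. Wavelets and function spaces

Take a tensor product Daubechies basis of class $C^\nu$; see [7]. For a function $u$ on $\mathbb R^d$ with scaling coefficients $\alpha_{0\cdot}$ and wavelet coefficients $\beta_{l\cdot}$, put
$$\|u\|_{B^s_{r,q}}:=\|\alpha_{0\cdot}\|_{l_r}+\big\|\big(2^{l(s+\frac d2-\frac dr)}\|\beta_{l\cdot}\|_{l_r}\big)_{l\ge0}\big\|_{l_q}.$$
The norm of a function on $\mathbb I$ is the infimum of the norms of its extensions. Our parameter class is
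$$\mathcal F^s_{r,q}:=\big\{(\theta,f):\ 0\le\theta\le\bar\theta,\ f\text{ is a density on }\mathbb I,\ \|f\|_\infty\le M,\ \|f\|_{B^s_{r,q}}\le M,\ |\{f=0\}|\ge\delta\big\}.$$
On this class $\theta=\operatorname{ess\,inf}g/h$, so the model is identifiable.

Let $\Omega\subset\mathbb I$ be an open cube and $\beta>0$. The local Hölder ball $H^\beta(\Omega,M)$ consists of the functions whose derivatives of order less than $\beta$ are bounded by $M$ on $\Omega$, and whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous there with exponent $\beta+1-\lceil\beta\rceil$ and constant $M$.

Let $\mathcal D_j$ be the partition of $\mathbb I$ into dyadic cubes of side $2^{-j}$, and let $\mathcal P$ be the space of polynomials of degree less than $\nu$. Denote by $\Pi_j$ the orthogonal projection onto the functions that agree with a member of $\mathcal P$ on each cube of $\mathcal D_j$. Its kernel satisfies $|K_j(x,x')|\lesssim2^{jd}$ and vanishes unless $x,x'$ lie in the same cube. Hence $\Pi_j$ is bounded on $L^r$, uniformly in $j$ and $r$.

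The next lemma is standard. We include the argument because uniformity in $r$ and $q$ matters here.

**Lemma 2.1.** (i) *If $\|f\|_{B^s_{r,q}}\le M$, then $\|f/h-\Pi_j(f/h)\|_r\lesssim2^{-js}$.*

(ii) *Let $b_I\in C^\nu(\mathbb R^d)$ be supported in $I\in\mathcal D_j$, with $\|\partial^\alpha b_I\|_\infty\lesssim2^{j|\alpha|}$ for $|\alpha|\le\nu$. Then*
$$\Big\|\sum_Iv_Ib_I\Big\|_{B^s_{r,q}}\lesssim2^{js}[v]_r,\qquad [v]_r:=\Big(2^{-jd}\sum_I|v_I|^r\Big)^{1/r},$$
*where $[v]_\infty:=\max_I|v_I|$.*

**Proof.** (i) Split an extension of $f$ of norm at most $2M$ into its wavelet levels $f_l$, including the scaling part in $f_0$. Bounded overlap of the supports gives $\|f_l/h\|_{L^r(\mathbb I)}\lesssim2^{-ls}$. For $l\le j$, Taylor's formula on each cube of $\mathcal D_j$ and bounded overlap give a piecewise polynomial within $C2^{(l-j)\nu-ls}$ of $f_l/h$ in $L^r$. Sum the first bound over $l>j$ and the second over $l\le j$, and use the boundedness of $\Pi_j$.

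(ii) By Hölder's inequality and bounded overlap, the coefficients of $\sum_Iv_Ib_I$ satisfy $\|\alpha_{0\cdot}\|_{l_r}\lesssim[v]_r$ and $2^{ld(1/2-1/r)}\|\beta_{l\cdot}\|_{l_r}\lesssim[v]_r$. For $l>j$, the vanishing moments improve the latter bound by the factor $2^{(j-l)\nu}$. Multiplying by $2^{ls}$ and summing proves the claim for $q=1$, and hence for all $q$. □

### 2.2. Estimator of the mixing ratio

We need averages that respect the inequality $g/h\ge\theta$ and can also exploit smoothness of order $s>1$. Call $\mathbf u=(u_1,\ldots,u_D)\in\mathbb I^D$ *admissible* if there is a function $\kappa_{\mathbf u}:\mathbb I\to[0,4/\delta]$ such that
$$\int_{\mathbb I}\kappa_{\mathbf u}P=\frac1D\sum_{i=1}^DP(u_i)\qquad\text{for all }P\in\mathcal P. \tag{2.1}$$
Such a $\kappa_{\mathbf u}$ is a probability density. We fix a jointly measurable choice, for instance the solution of least $L^2$ norm. The following lemma uses the classical solvability criterion for the Markov moment problem [11].

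**Lemma 2.2.** *There is $D=D(d,\nu,\delta)$ such that, for every Borel set $Z\subset\mathbb I$ with $|Z|\ge\delta/2$, the admissible points occupy at least half of the measure of $Z^D$.*

**Proof.** The unit sphere of $(\mathcal P,\|\cdot\|_2)$ is compact, and a nonzero polynomial vanishes only on a null set. Hence there is $\eta>0$ with $|\{|P|\le2\eta\}|\le\delta/4$ whenever $\|P\|_2=1$. It follows that $|Z|^{-1}\int_Z|P|\ge\eta\|P\|_2$ on $\mathcal P$.

Let $u_1,\ldots,u_D$ be independent and uniform on $Z$. Apply Chebyshev's inequality to an orthonormal basis of $\mathcal P$. For $D$ large, independently of $Z$, it shows that with probability at least $1/2$,
$$\frac1D\sum_iP(u_i)\le\frac1{|Z|}\int_ZP+\eta\|P\|_2\le\frac2{|Z|}\int_ZP_+\le\frac4\delta\int_{\mathbb I}P_+\qquad\text{for all }P\in\mathcal P .$$
The last expression is the support function of the compact convex set of functionals $P\mapsto\int\kappa P$ with $0\le\kappa\le4/\delta$. By the separation theorem, the left side is one of these functionals. □

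Fix this $D$, and set $p_0:=\frac12(\delta/2)^{D+1}$ and $L:=5/p_0$. For constants $c_0,A>0$ to be chosen, define $k,R,j,\Delta$ by
$$k:=\lfloor c_0\ln n\rfloor,\quad R:=r\wedge k,\quad 2^j\le\Big(\frac{nk^3}{R^4}\Big)^{\frac1{2s+d}}<2^{j+1},\quad\Delta:=\frac{A2^{-js}}{R^2}. \tag{2.2}$$
Then, with constants independent of $A$,
$$\Delta\sim A\rho_n,\qquad n\Delta^22^{-jd}\sim A^2k^{-3}. \tag{2.3}$$

Put $\gamma:=(1-2^{-s/4})/2$, $a_l:=\gamma R2^{-ls/4}$ and $k_l:=\lfloor a_l\rfloor$. Let $l_*$ be the first $l\ge0$ with $k_l=0$. Let $\mathcal M$ be the set of multi-indices $m=(m_0,\ldots,m_{l_*})$ with $0\le m_l\le k_l$. We have
$$\sum_{i\ge l}a_i\le\frac{a_l}{2\gamma}\le\frac R2,\qquad\max_{m\in\mathcal M}|m|\le\frac R2,\qquad\#\mathcal M\le e^{R/2}. \tag{2.4}$$

With $T_k$ the Chebyshev polynomial of degree $k$, define, as in [2],
$$F(z):=T_k\big(2e^{-z/k^2}-1\big)=\sum_{i=0}^k\lambda_ie^{-iz/k^2}.$$
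The roots of $T_k(2x-1)$ are positive, so its coefficients alternate in sign. Thus $\sum_i|\lambda_i|=T_k(3)\le6^k$.

Consider pairs $\omega=(I,\mathbf u)$ with $I\in\mathcal D_j$ and $\mathbf u$ admissible. We write $\langle\cdot\rangle$ for integration over these pairs with respect to the uniform probability measure on $\mathcal D_j\times\mathbb I^D$, so that $\langle1\rangle\le1$. Rescaling $\mathbb I$ onto $I$ carries $u_i$ to a point $x_i$, and $\kappa_{\mathbf u}$ to a density $\kappa_\omega$. Set
$$\chi_0:=\frac{\kappa_\omega}h,\qquad\chi_l:=\frac1{Dh}\sum_{i=1}^DK_{j+l}(x_i,\cdot)\quad(1\le l\le l_*).$$
These functions are supported in $I$, and $\|\chi_l\|_2\lesssim2^{(j+l)d/2}$.

Let $K$ be a fixed positive integer and $n_1:=n/(4K+2)$. For a Poisson process $\mathcal X$ with intensity $n_1g$ and a trial value $t$, put
$$\varphi:=\frac1\Delta\Big(-\alpha\chi_0+\sum_{l<l_*}\zeta_l(\chi_{l+1}-\chi_l)\Big),\qquad\mathcal E_\omega(\alpha,\zeta):=e^{\alpha t/\Delta}\prod_{X\in\mathcal X}\Big(1+\frac{\varphi(X)}{n_1}\Big).$$
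This is a polynomial in $\zeta$. Writing $[\zeta^m]$ for the coefficient of $\zeta^m$, and with $0^0=1$, define
$$\widehat F_\omega:=\sum_{i=0}^k\lambda_i\sum_{m\in\mathcal M}\Big(-\frac i{k^2}\Big)^{|m|}[\zeta^m]\,\mathcal E_\omega\Big(\frac i{k^2},\zeta\Big),\qquad U(t):=\langle\widehat F_\omega\rangle. \tag{2.5}$$

To apply this to the data, draw $2K+1$ independent Poisson variables of mean $n_1$, and use them as the sizes of consecutive blocks of observations. Let $U^{\rm med}(t)$ be the median of the $2K+1$ resulting values of $U(t)$. Our estimator is
$$\widehat\theta:=\bar\theta\wedge\inf\big\{t\in[0,1]\cap\tfrac{L\Delta}2\mathbb Z:\ U^{\rm med}(t)>\tfrac52\big\}, \tag{2.6}$$
where $\inf\emptyset=\infty$. If the block sizes sum to more than $n$, we set $\widehat\theta:=0$. The auxiliary randomness can be removed by taking the conditional expectation given the data, which does not increase the risk.

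## 3. Truncation inequality

For real $y,w_0,\ldots,w_{l_*}$, define
$$y^*:=y+\sum_lw_l,\qquad\widetilde F:=\sum_{m\in\mathcal M}F^{(|m|)}(y)\prod_l\frac{w_l^{m_l}}{m_l!},\qquad V:=\max_l\frac{|w_l|}{a_l^2}. \tag{3.1}$$
The next result says that an increment of size $a_l^2$ requires a Taylor polynomial of degree only about $a_l$. This is the source of the factor $R^{-2}$ in (2.2).

**Theorem 3.1.** *Let $k^2\ge L$ and $1\le R\le k$. If $y\ge-L$ and $y^*\ge-L$, then*
$$|F(y^*)-\widetilde F|\le CV+(CV)^R,$$
*where $C$ depends only on $s$ and $L$.*

**Proof.** Suppose that $v=\cos\psi$, with $\psi\in\mathbb C$, lies within distance $\epsilon$ of $[-1,1]$. Then
$$\cosh(\operatorname{Im}\psi)=\tfrac12(|v-1|+|v+1|)\le1+\epsilon,$$
and therefore $|T_k(v)|=|\cos k\psi|\le e^{k\sqrt{2\epsilon}}$. For $x\ge-L$ and $|z-x|\le k^2$, we have $|z-x_+|\le2k^2$. The preceding bound thus applies to $v=2e^{-z/k^2}-1$ with $\epsilon=2e^2|z-x_+|/k^2$. It gives
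$$|F(z)|\le C_Le^{6\sqrt{|z-x|}},\qquad C_L:=e^{6\sqrt L}. \tag{3.2}$$

The case $V=0$ is trivial. Put $\Xi(\zeta):=F(y+\sum_l\zeta_lw_l)$ and $v_0:=\frac12e^{-6/\gamma}$.

First let $0<V\le v_0$. Denote by $\mathcal T_l$ the Taylor truncation at degree $k_l$ in the variable $\zeta_l$, about zero. Then $\widetilde F=(\mathcal T_0\cdots\mathcal T_{l_*}\Xi)(\mathbf 1)$, and
$$F(y^*)-\widetilde F=\sum_{l=0}^{l_*}\big((\mathrm{Id}-\mathcal T_l)\mathcal T_{l+1}\cdots\mathcal T_{l_*}\Xi\big)(\mathbf 1). \tag{3.3}$$
To bound the $l$th term, fix $\zeta_i=1$ for $i<l$ and let $|\zeta_i|\le1/V$ for $i\ge l$. The argument of $F$ is then $y^*+\sum_{i\ge l}(\zeta_i-1)w_i$. Its distance from $y^*$ is at most $2(\sum_{i\ge l}a_i)^2\le k^2$. By (2.4) and (3.2), $|\Xi|\le C_Le^{5a_l/\gamma}$ on this polydisc.

The $l$th term of (3.3) is the sum of the Taylor coefficients in $\zeta_l,\ldots,\zeta_{l_*}$ with $m_l>k_l$ and $m_i\le k_i$ for $i>l$. Cauchy's estimates bound it by
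$$C_Le^{5a_l/\gamma}\cdot2V^{k_l+1}\prod_{i>l}(k_i+1)\le2C_L\big(e^{6/\gamma}V\big)^{k_l+1}.$$
Each integer occurs at most $1+4/s$ times among $k_0,\ldots,k_{l_*}$. Since $e^{6/\gamma}V\le1/2$, the sum over $l$ is at most $CV$.

Now let $V>v_0$. If $|\zeta_l|\le1/V$ for all $l$, the argument of $F$ lies within $R^2/4$ of $y$, so $|\Xi|\le C_Le^{3R}$. Cauchy's estimates and (2.4) yield
$$|\widetilde F|\le C_Le^{7R/2}\max\{1,V\}^{R/2}.$$
Also $|F(y^*)|\le C_L$. As $R\ge1$ and $V>v_0$, the sum of these two bounds is at most $(CV)^R$. □

**Remark 3.1.** The partial sums $y+w_0+\cdots+w_l$ may be far below zero, where $F$ is large. Only the two endpoints $y$ and $y^*$ need a lower bound. Lemma 2.2 supplies this for every $s>0$.

## 4. Two propositions

The first proposition shows that $U(t)$ separates the values $t\le\theta$ from those slightly above $\theta$.

**Proposition 4.1.** *Let $b:=d/(6s+3d)$. There is $c_0=c_0(s,d)>0$ with the following property. For each fixed $K$, a sufficiently large constant $A$, all large $n$ and all $(\theta,f)\in\mathcal F^s_{r,q}$:*

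(i) *$EU(t)\le3/2$ if $t\le\theta$;*

(ii) *$EU(t)\ge7/2$ if $\theta+L\Delta/2\le t\le\theta+L\Delta$;*

(iii) *$\operatorname{Var}U(t)\le n^{-b}$ if $t\le\theta+L\Delta$.*

**Proof.** Assume $t\le\theta+L\Delta$, and put $G:=g/h=\theta+(1-\theta)f/h$. Define
$$G_l:=\int\chi_lg\quad(0\le l\le l_*),\qquad G_{l_*+1}:=\frac1D\sum_iG(x_i).$$
We use (3.1) with $y:=(G_0-t)/\Delta$ and $w_l:=(G_{l+1}-G_l)/\Delta$, so that $y^*=(G_{l_*+1}-t)/\Delta$. Both $G_0$ and $G_{l_*+1}$ are averages of $G\ge\theta$. Hence
$$y,\ y^*\ge(\theta-t)/\Delta\ge-L. \tag{4.1}$$

For $1\le l\le l_*$ we have $G_l=D^{-1}\sum_i\Pi_{j+l}G(x_i)$. For $l=0$, identity (2.1) gives
$$|G_0-G_{l_*+1}|\le\frac4{\delta|I|}\int_I|G-\Pi_jG|+\frac1D\sum_i|G-\Pi_jG|(x_i).$$
Under the uniform measure on $\mathcal D_j\times\mathbb I^D$, each $x_i$ is uniform on $\mathbb I$. Since $R\le r$, Lemma 2.1(i) implies $\langle|w_l|^R\rangle^{1/R}\lesssim2^{-(j+l)s}/\Delta$ for $0\le l\le l_*$. Consequently,
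$$\langle V^R\rangle^{1/R}\lesssim\sum_{l\ge0}\frac{2^{-js}2^{-ls/2}}{R^2\Delta}\lesssim\frac1A .$$
By Theorem 3.1, a large $A$ ensures
$$\langle|F(y^*)-\widetilde F|\rangle\le\tfrac12,\qquad\langle(1+V)^R\rangle\le2^R. \tag{4.2}$$

For a bounded complex function $u$, the Poisson product formula [8] reads $E\prod_{X\in\mathcal X}(1+u(X))=\exp(n_1\int ug)$. Writing $\zeta\cdot w:=\sum_{l<l_*}\zeta_lw_l$, we obtain
$$E\mathcal E_\omega=e^{-\alpha y+\zeta\cdot w},\qquad E|\mathcal E_\omega|^2=\exp\Big\{2\operatorname{Re}(-\alpha y+\zeta\cdot w)+\frac1{n_1}\int|\varphi|^2g\Big\}. \tag{4.3}$$
By Cauchy's formula, taking a coefficient commutes with taking the expectation. As $k_{l_*}=0$, the first identity gives $E\widehat F_\omega=\widetilde F$. Thus $|EU(t)-\langle F(y^*)\rangle|\le1/2$.

(i) If $t\le\theta$, then $y^*\ge0$ by (4.1), and so $|F(y^*)|\le1$.

(ii) In a proportion at least $\delta/2$ of the cubes of $\mathcal D_j$, the set $\{f=0\}$ has relative measure at least $\delta/2$. By Lemma 2.2, the pairs $\omega$ with $f(x_1)=\cdots=f(x_D)=0$ have measure at least $p_0$. For these pairs, $y^*\le-L/2$. Since $T_k(x)\ge1+k^2(x-1)$ for $x\ge1$, it follows that $F(y^*)\ge1+L$. Moreover $F\ge-1$ on $\mathbb R$. Therefore $\langle F(y^*)\rangle\ge p_0L-1=4$.

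(iii) Fix $\omega$ and $0\le\alpha\le1/k$, and consider the torus
$$|\zeta_l|=\frac{2^{-ld}}{k(1+V)},\qquad l<l_* .$$
On this torus, $|\zeta\cdot w|\le k/4$ and $\|\varphi\|_2\lesssim2^{jd/2}/(k\Delta)$. Since $g$ is bounded, (2.3) gives $n_1^{-1}\int|\varphi|^2g\le k$ when $A$ is large. Also $-\alpha y\le L/k$. Hence (4.3) yields $E|\mathcal E_\omega|^2\le e^{2k}$ for large $n$. By Cauchy's formula, Minkowski's inequality and (2.4),
$$(E\widehat F_\omega^2)^{1/2}\le(6e)^k\sum_{m\in\mathcal M}\prod_l\big(2^{ld}(1+V)\big)^{m_l}\le(6e)^ke^{R/2}\,2^{d\sum_lla_l}(1+V)^{R/2}.$$
Now $\sum_lla_l\le C(s)R$ and $R\le k$. The right side is therefore at most $e^{C_1k}(1+V)^{R/2}$, where $C_1$ depends only on $s$ and $d$.

The contributions of different cubes to $U(t)$ are independent. By Jensen's inequality and (4.2),
$$\operatorname{Var}U(t)\le2^{-jd}\langle E\widehat F_\omega^2\rangle\le2^{-jd}e^{(2C_1+1)k}.$$
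Finally, $2^{jd}\gtrsim(n/k)^{3b}$ by (2.2). The choice $c_0:=b/(2C_1+1)$ proves (iii). □

The second proposition provides the priors for the lower bound. They have large atoms at different left endpoints, but nearly the same first $k$ moments.

**Proposition 4.2.** *Let $0<\epsilon<1/2$, $k\in\mathbb N$ and $1\le R\le k$. Put $B:=1+e^4/\epsilon$ and $H:=8Bk^2$. There are probability measures $\mu_0$ on $[-1,H]$ and $\mu_1$ on $[0,H]$ such that:*

(i) *$\mu_0(\{-1\})\ge1-\epsilon$ and $\mu_1(\{0\})\ge1-\epsilon$;*

(ii) *$\int|v|^R\,d\mu_i\le(2BR^2)^R$ for $i=0,1$;*

(iii) *$\big|\int v^m\,d(\mu_0-\mu_1)\big|\le4^{-k}H^m$ for $m=0,1,\ldots,k$.*

**Proof.** On the closed upper half-plane define, with principal powers,
$$W(z):=(1-\mathrm iz/k)^{-2k}(1-\mathrm iz/R)^{-2R},\qquad v(z):=B(1+z^2)-1 .$$
Then $v(\mathrm i)=-1$, $W(\mathrm i)\ge e^{-4}$ and
$$|W(z)|\le(1+|z|^2/k^2)^{-k}(1+|z|^2/R^2)^{-R}. \tag{4.4}$$
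Let $P$ be a real polynomial of degree at most $k$. The function $W(z)\{P(v(z))-P(0)\}/v(z)$ is bounded and analytic on the half-plane, since the quotient is a polynomial of degree at most $2k-2$. Applying Poisson's integral formula at $z=\mathrm i$ and taking real parts gives
$$P(0)-P(-1)=\int\{P(v)-P(0)\}\,d\sigma(v). \tag{4.5}$$
Here $\sigma$ is the signed measure on $[B-1,\infty)$ obtained as the image under $u\mapsto v(u)$ of
$$\frac{\operatorname{Re}W(u)}{W(\mathrm i)\,v(u)}\cdot\frac{du}{\pi(1+u^2)},\qquad u\in\mathbb R .$$
For $m\ge1$ we have $v(u)\le Bm^2(1+u^2/m^2)$. Hence (4.4) implies
$$|\sigma|(\mathbb R)\le\epsilon,\qquad\int v^m\,d|\sigma|\le\epsilon(Bm^2)^m\quad\text{for }m\in\{R,k\}. \tag{4.6}$$

Write $\sigma=\sigma_+-\sigma_-$ for the Jordan decomposition, and $\mathbf e_x$ for the unit mass at $x$. The two positive measures
$$\mathbf e_{-1}+\sigma_++\sigma_-(\mathbb R)\,\mathbf e_0\qquad\text{and}\qquad\big(1+\sigma_+(\mathbb R)\big)\mathbf e_0+\sigma_-$$
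have the same mass $1+|\sigma|(\mathbb R)$. By (4.5), they have the same moments up to order $k$. After normalization, (4.6) shows that they satisfy (i) and (ii), and that their $k$th absolute moments are at most $(2Bk^2)^k$.

Let $\mu_0,\mu_1$ be their images under $v\mapsto v\wedge H$. This preserves (i) and (ii). For $m\le k$, it lowers each $m$th moment by an amount between $0$ and $H^{m-k}(2Bk^2)^k=4^{-k}H^m$, which proves (iii). □

## 5. Minimax estimations

We first determine the minimax risk for the mixing ratio. Recall that $\rho_n$ is defined in (1.2).

**Theorem 5.1.** *Consider model (1.1) with $h$ smooth and positive on $\mathbb I$. Let $s>0$, $p\in[1,\infty)$ and $\delta,\bar\theta\in(0,1)$. There is $M_0$ such that, for each $M\ge M_0$ and all large $n$,*
$$\inf_{\widetilde\theta}\sup_{(\theta,f)\in\mathcal F^s_{r,q}}E|\widetilde\theta-\theta|^p\sim\rho_n^p,$$
*uniformly in $r,q\in[1,\infty]$. The infimum is over all estimators, and the estimator (2.6) attains the upper bound.*

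**Remark 5.1.** No condition such as $s>d/r$ is needed. For $d=s=1$, the rate is $n^{-1/3}(\ln n)^{-1}$ for each fixed $r<\infty$, and $n^{-1/3}(\ln n)^{-5/3}$ for $r=\infty$. The transition is completed when $r$ is of order $\ln n$.

**Remark 5.2.** The rate $\rho_n$ is faster than the usual density estimation rate $n^{-s/(2s+d)}$, but only by logarithmic factors. Thus the $\sqrt n$ rate of [13] does not extend uniformly to zero sets of unrestricted shape, even when $\delta$ is close to one.

**Proof.** *Upper bound.* Take $K:=\lceil(p+1)/b\rceil$, and choose $c_0,A$ by Proposition 4.1. Extend the sample to an infinite i.i.d. sequence. The blocks then form independent Poisson processes. Their total size is Poisson with mean $n/2$, so it exceeds $n$ with exponentially small probability.

Let $t$ satisfy the condition in (i) or (ii) of Proposition 4.1. By Chebyshev's inequality, $U(t)$ falls on the wrong side of $5/2$ with probability at most $n^{-b}$. For the median, this probability is at most $2^{2K+1}n^{-bK}\lesssim n^{-p-1}$.

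For large $n$, the grid in (2.6) has at most $n$ points, and one of them lies in $[\theta+L\Delta/2,\theta+L\Delta]$. Hence $\theta\le\widehat\theta\le\theta+L\Delta$ outside an event of probability $O(n^{-p})$. By (2.3),
$$E|\widehat\theta-\theta|^p\lesssim\Delta^p+n^{-p}\lesssim\rho_n^p .$$

*Lower bound.* We now use (2.2) with $c_0=2$ and a small constant $A>0$. All $o(\cdot)$ terms below are uniform in $r$ and $q$.

*(a) The two priors.* Fix an open cube $\Omega\subset\mathbb I$ with $|\Omega|<1-\delta$, a point $x_0\in\Omega$, and a density $f_*\in C_c^\infty(\Omega)$ with $f_*(x_0)=0$. Choose $\epsilon\in(0,1/2)$ with
$$(1-2\epsilon)^3(1-|\Omega|)\ge\delta .$$
Take $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$ and $|\{\phi=1\}|\ge1-2\epsilon$. Let $\phi_I$ be its copy of height one on $I\in\mathcal D_j$. Let $\mathcal I$ be the set of cubes of $\mathcal D_j$ disjoint from $\Omega$. For large $n$, their total volume is at least $(1-2\epsilon)(1-|\Omega|)$.

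Put $\theta_1:=\bar\theta/2$ and $\theta_0:=\theta_1-\Delta$. Under prior $i\in\{0,1\}$, draw $(v_I)_{I\in\mathcal I}$ independently from the measure $\mu_i$ of Proposition 4.2. Set
$$\widetilde g:=\theta_1h+(1-\theta_1)f_*+\Delta h\sum_{I\in\mathcal I}v_I\phi_I,\qquad S:=\int\widetilde g,\qquad g:=\frac{\widetilde g}S .$$
Then $|S-1|\le\Delta H=o(1)$. The density $g$ has the form (1.1) with
$$\theta=\frac{\theta_i}S,\qquad f=\frac{(1-\theta_1)f_*+(\theta_1-\theta_i)h+\Delta h\sum_Iv_I\phi_I}{S-\theta_i}. \tag{5.1}$$
The supports of $\mu_0$ and $\mu_1$ ensure that $f\ge0$. For large $n$, we have $0<\theta\le\bar\theta$ and $S-\theta_i\in[1/2,1]$.

*(b) Membership in the class.* Under prior $1$, $f$ vanishes on every cube with $v_I=0$. Under prior $0$, it vanishes on $\{\phi_I=1\}$ whenever $v_I=-1$. By Proposition 4.2(i) and Chebyshev's inequality, such cubes form a proportion at least $1-2\epsilon$ of $\mathcal I$, with probability $1-o(1)$. On this event $|\{f=0\}|\ge\delta$.

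If $r\le k$, then $R=r$. Proposition 4.2(ii) and Markov's inequality give $[v]_r\le40BR^2$ with probability at least $0.95$. If $r>k$, the same bound always holds, because $|v_I|\le H=8BR^2$. By Lemma 2.1(ii), it implies
$$\Big\|\Delta h\sum_Iv_I\phi_I\Big\|_{B^s_{r,q}}\lesssim\Delta2^{js}R^2=A .$$
The Besov norms of $f_*$ and $h$ are bounded uniformly in $r,q$, and $\|f\|_\infty\le2\|f_*\|_\infty+o(1)$. Hence there is $M_0$ such that, for $A\le1$ and $M\ge M_0$, each prior gives probability at least $0.95-o(1)$ to $\mathcal F^s_{r,q}$.

*(c) Separation.* Let $\bar S$ be the mean of $S$ under prior $1$. By Proposition 4.2(iii), its mean under prior $0$ differs from $\bar S$ by at most $\Delta H4^{-k}=o(\Delta)$. Under either prior,
$$\operatorname{Var}S\lesssim\Delta^2H^22^{-jd}=o(\Delta^2).$$
Thus $|\theta-\theta_i/\bar S|\le\Delta/8$ with probability $1-o(1)$ under prior $i$. Since $\bar S\to1$, there are sets $\mathcal A_0,\mathcal A_1\subset\mathcal F^s_{r,q}$, each of probability at least $0.9$ under its own prior, on which the values of $\theta$ lie in two intervals at distance at least $\Delta/2$.

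*(d) Distance between the mixtures.* Suppose first that we observe a Poisson process with intensity $2n\widetilde g$. Under either prior, its restrictions to the cubes of $\mathcal I$ and to the remaining set are independent. The last restriction has the same law under both priors.

On a cube $I\in\mathcal I$, let $\ell_v$ be the likelihood ratio of $v_I=v$ with respect to $v_I=0$, and let $E_*$ denote expectation when $v_I=0$. The Poisson product formula gives
$$E_*\ell_v\ell_{v'}=e^{\Lambda vv'},\qquad\Lambda:=\frac{2n\Delta^2}{\theta_1}\int h\phi_I^2 .$$
By (2.3), $\Lambda H^2\lesssim A^2k$. Fix $A\le1$ so small that $\Lambda H^2\le e^{-3}k$. Proposition 4.2(iii) and $m!\ge(m/e)^m$ then yield
$$
\begin{aligned}
E_*\Big(\int\ell_v\,d(\mu_0-\mu_1)\Big)^2&=\sum_{m\ge0}\frac{\Lambda^m}{m!}\Big(\int v^m\,d(\mu_0-\mu_1)\Big)^2\\
&\le16^{-k}e^{\Lambda H^2}+4\sum_{m>k}e^{-2m}\le2e^{-2k}.
\end{aligned}
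$$
The two mixtures on $I$ are therefore within $e^{-k}$ in total variation. The two mixtures of the whole process are within $2^{jd}e^{-k}=o(1)$.

The process has at least $n$ points with probability $1-o(1)$, uniformly in $(v_I)$. Conditionally on this event, $n$ of its points, chosen in random order, form an i.i.d. sample from $g$. Hence the two mixture laws of $(X_1,\ldots,X_n)$ are also at total variation distance $o(1)$.

*(e) Conclusion.* Given an estimator $\widetilde\theta$, decide between the priors by choosing the nearer of the two intervals in (c). By (d), the two error probabilities sum to at least $1-o(1)$. On $\mathcal A_i$, an error forces $|\widetilde\theta-\theta|\ge\Delta/4$. Therefore
$$\sup_{(\theta,f)\in\mathcal F^s_{r,q}}P\{|\widetilde\theta-\theta|\ge\Delta/4\}\ge0.4-o(1).$$
Since $\Delta\sim\rho_n$, the lower bound follows. □

**Remark 5.3.** For fixed finite $r$, the rate can be attained without knowing $s\in(0,\nu)$, $r$ or $q$. Take $R=1$, so that $l_*=0$ and $\widetilde F=F(y)$. For each $j$ with $n^{1/(2\nu+d)}\le2^j\le n^{1/d}$, let $\widehat\theta_j$ be the estimator (2.6) with $\Delta=A(2^{jd}/(nk^3))^{1/2}$.

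For $t\le\theta$ and large $A$, the bounds $|F(y)|\le1$ and $E\widehat F_\omega^2\le(6e)^{2k}$ use no smoothness. Choose $c_0$ small and $K$ large in terms of $\nu,d,p$. Then all the $\widehat\theta_j$ are at least $\theta$, with probability $1-O(n^{-p})$. On this event, $\min_j\widehat\theta_j$ is as accurate as the best of them. The proof of Proposition 4.1 applies when $2^j$ is a large constant multiple of $(nk^3)^{1/(2s+d)}$, and gives the rate $(n\ln^3n)^{-s/(2s+d)}$.

We turn to pointwise estimation. For a known ratio, Theorem 5.1 of [1] bounds the $p$th power risk at $x_0$ by $C(\ln n/n)^{\beta p/(2\beta+d)}$, for bounded densities that are $\beta$-Hölder near $x_0$. For an unknown ratio, define
$$\mathcal R_n:=\inf_{\widetilde f}\ \sup\big\{E|\widetilde f(x_0)-f(x_0)|^p:\ (\theta,f)\in\mathcal F^s_{r,q},\ f\in H^\beta(\Omega,M)\big\}.$$
Constants may now also depend on $\beta$, $\Omega$ and $x_0$.

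**Theorem 5.2.** *In the setting of Theorem 5.1, let $\beta>0$, and let $\Omega\subset\mathbb I$ be an open cube containing $x_0$ with $|\Omega|<1-\delta$. For $M$ sufficiently large and all large $n$,*
$$\rho_n^p\lesssim\mathcal R_n\lesssim\rho_n^p+n^{-\frac{\beta p}{2\beta+d}},$$
*uniformly in $r,q\in[1,\infty]$. Consequently, $\mathcal R_n\sim\rho_n^p$ for every $\beta>s$, and*
$$\mathcal R_n\lesssim\Big(\frac{\ln n}n\Big)^{\frac{\beta p}{2\beta+d}}\quad\text{if and only if}\quad\beta\le s .$$

**Remark 5.4.** For $\beta>s$, the risk at $x_0$ is governed by the regularity of $f$ outside $\Omega$, including its index $r$. Raising $\beta$ further brings no improvement in the rate.

**Proof.** For the lower bound, use the priors (5.1) with the given $\Omega$ and $x_0$. The functions $\phi_I$ vanish on $\Omega$, so there $f$ is a linear combination of $f_*$ and $h$ with bounded coefficients. Hence $f\in H^\beta(\Omega,M)$ for large $M$. Moreover, $f(x_0)=0$ under prior $1$, while $f(x_0)\ge\Delta h(x_0)$ under prior $0$. Steps (b), (d) and (e) of the preceding proof give $\mathcal R_n\gtrsim\rho_n^p$.

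For the upper bound, note that $g$ is bounded and belongs to $H^\beta(\Omega,C)$. Let $\widehat g$ be a kernel estimator with bandwidth $n^{-1/(2\beta+d)}$ and a bounded, compactly supported kernel of order $\lceil\beta\rceil$. The usual bias bound [15] and Rosenthal's inequality [7] give
$$E|\widehat g(x_0)-g(x_0)|^p\lesssim n^{-\frac{\beta p}{2\beta+d}}.$$
With $\widehat\theta$ from (2.6), put $\widehat f:=(\widehat g-\widehat\theta h)/(1-\widehat\theta)$. Then
$$\widehat f-f=\frac{(\widehat g-g)+(\widehat\theta-\theta)(f-h)}{1-\widehat\theta}.$$
Since $\widehat\theta\le\bar\theta$, Theorem 5.1 gives the stated upper bound.

Finally, $\rho_n\le n^{-s/(2s+d)}$ and $\rho_n=n^{-s/(2s+d)+o(1)}$. The last two assertions follow because $s\mapsto s/(2s+d)$ is strictly increasing. □

**Remark 5.5.** The threshold $1-\delta$ cannot be raised. If $|\Omega|>1-\delta$, then $f$ vanishes on a fixed proportion of $\Omega$. Proposition 4.1 uses only such a proportion, the boundedness of $g$, and the approximation bound of Lemma 2.1(i). On $\Omega$, that bound holds with smoothness $\beta$ (taking $\nu>\beta$) by Taylor's formula. Applying the estimator to $\Omega$ then gives $\mathcal R_n\lesssim n^{-\beta p/(2\beta+d)}$ for every $\beta$.

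## 6. Conclusions and future research

For a smooth positive background and a zero set of measure at least a fixed $\delta$, we have determined the minimax rate of the mixing ratio on large Besov balls, including its logarithmic factors and its dependence on $r$. This rate also shows how far the local estimation of [1] extends to an unknown ratio. When the neighborhood has volume less than $1-\delta$, the known-ratio rate survives exactly for $\beta\le s$, and is replaced by $\rho_n$ for $\beta>s$.

Two questions remain. The estimator of Remark 5.3 adapts to every fixed finite $r$, but we do not know whether one estimator can attain $\rho_n$ uniformly over $r\in[1,\infty]$ when $s$ is also unknown. Our lower bound uses the smoothness of $h$, and an irregular background may allow faster rates.
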